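# The Sharp Order of Radon Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract** The Radon barycenter of probability measures is a distribution that need not be a measure. This article determines how singular it can be when the inputs are supported in the unit ball of $\mathbb R^d$, $d\ge2$. For a fixed number $K\ge2$ of inputs, its local total variation at resolution $n$ is $O(n^{s})$, where $s=\frac d2-\frac{d}{2(d+\min(K,d-1))}$. This gives $s=2/3$ in the plane and $s=6/5$ in space. Independent uniform point clouds of a suitable size attain the bound up to a factor $n^{\varepsilon}$. For Baire-generic integrable densities, the barycenter has order exactly $s$. When the number of inputs is unrestricted, the worst case is of order $n^{(d^2-1)/(2d)}$. The same exponents govern the worst-case negative mass and the worst-case total variation distance to the sliced barycenter at resolution $n$.

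**Keywords** Optimal transport · Radon transform · Barycenter of measures · Wave packets

## 1 Introduction

Bonneel, Rabin, Peyré and Pfister [2] proposed two substitutes for the Wasserstein barycenter [1]. The *sliced barycenter*, which goes back to [13], is a probability measure minimizing an average of 1-D transport costs. The *Radon barycenter* solves the 1-D problem separately in each direction and then inverts the Radon transform.

The second construction is explicit, but [2] only shows that it produces a distribution. That article observes artifacts on complex images, and estimates from a numerical residual of about 0.15% that the two barycenters are nearly equal. It is natural to ask whether "distribution" can be improved to "signed measure", and whether the negative part is always small. We show that both answers are negative, and we find the best exponents that do hold.

### 1.1 Previous work

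*Radon and sliced barycenters.* Kitagawa and Takatsu [9] and Park and Slepčev [11] showed that the sliced Wasserstein space is not geodesic. In particular, the 1-D barycenters need not be the projections of a probability measure. In computations one may keep the positive part of the reconstruction and renormalize it [12]. Recent results on the sliced barycenter are found in [6]. We know of no earlier determination of the order of the Radon barycenter or of the growth of its negative mass.

*Comparison of distances.* Sharp Hölder comparisons between Wasserstein and sliced distances are proved in [3, 17]. Zighem [17] uses $L^1$ norms of mollified differences of probability measures, which he controls with Plancherel's formula. For the Radon barycenter, Plancherel's formula gives the exponent $d/2$, which is never sharp.

*Nonlinear tomography and harmonic analysis.* Applying a nonlinear function to Radon data creates streaks, whose strength is studied in [8, 10] for piecewise smooth objects. Here the nonlinearity is a rearrangement and the inputs are arbitrary. We borrow the angular decomposition of Seeger, Sogge and Stein [15], which gives the exponent $(d-1)/2$ for smooth phases, and Córdoba's method of counting pairwise overlaps [4].

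### 1.2 Contributions

For $K\ge 2$ inputs, set

$$\kappa=\min(K,d-1),\qquad s_K=\frac d2-\frac{d}{2(d+\kappa)},\qquad s_\infty=\frac d2-\frac1{2d}.$$

For inputs in the unit ball, Theorem 1 bounds the local total variation at resolution $n$ by $n^{s_K}$ for fixed $K$, and by $n^{s_\infty}$ uniformly in $K$. Theorem 2 shows that random point clouds reach the first bound up to $n^\varepsilon$. Theorem 3 reaches the second up to a constant, with a number of inputs depending on $n$.

| | $K=2$ | $K=3$ | fixed $K\ge4$ | unrestricted $K$ |
|---|---|---|---|---|
| $d=2$ | 2/3 | 2/3 | 2/3 | 3/4 |
| $d=3$ | 6/5 | 6/5 | 6/5 | 4/3 |
| $d=4$ | 5/3 | 12/7 | 12/7 | 15/8 |
| $d=5$ | 15/7 | 35/16 | 20/9 | 12/5 |

Corollaries 1 and 2 draw the consequences for the negative mass, for the distance to the sliced barycenter, and for fixed input densities. All results concern the continuous barycenter and its mollifications. We do not analyze a particular discrete Radon transform.

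### 1.3 Notations

We write $\mathbb B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$, $d\geq2$, and $\mathbb B=\mathbb B_1$. The inputs $\mu_1,\dots,\mu_K$ are probability measures on $\mathbb B$, with weights $\lambda_i>0$ summing to one. We set $P_\theta(x)=\langle x,\theta\rangle$, denote push-forwards by $\sharp$, and use $\hat\mu(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}\mathrm d\mu(x)$ and $\langle f,g\rangle=\int f\bar g$.

We fix a smooth radial probability density $\varphi$ supported in $\mathbb B$, and let $\varphi_n=n^d\varphi(n\,\cdot)$ for real $n\ge1$. The symbols $\lesssim$, $\gtrsim$, $\approx$ hide constants that depend on $d$, on fixed cutoff functions, and on any parameters declared fixed. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

## 2 Radon Barycenter at Finite Resolution

### 2.1 Fourier Description

Let $Q_i(\xi,\cdot)$ be the quantile function of $\langle X,\xi\rangle$ for $X\sim\mu_i$, and let $Q=\sum_i\lambda_iQ_i$. The 1-D barycenter $\nu^\theta$ of the measures $P_\theta\sharp\mu_i$ is the law of $Q(\theta,U)$, with $U$ uniform on $[0,1]$. By the Fourier slice theorem, Definition 8 of [2] takes the following form.

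**Definition 1** (Radon barycenter). *The Radon barycenter is the tempered distribution $B$ with*

$$\hat B(\xi)=\int_0^1e^{-\mathrm iQ(\xi,u)}\,\mathrm du,\qquad\text{that is,}\qquad \hat B(\rho\theta)=\widehat{\nu^\theta}(\rho).\tag{1}$$

**Definition 2** (Variation and order). *The variation of $B$ at resolution $n$ is*

$$V_n(B)=\int_{\mathbb B_2}|B\star\varphi_n|.$$

*We say that $B$ has order at most $t\ge0$ if $|\langle B,f\rangle|\le C\|f\|_{C^t}$ for some $C$ and all smooth $f$ supported in $\mathbb B_3$. Here $C^t$ is the Hölder norm.*

A probability measure has $V_n\le1$. If $B$ has order at most $t$, then $V_n(B)=O(n^t)$. By (1) and dominated convergence, $V_n(B)$ is continuous under weak convergence of the inputs.

The lower bounds are proved for frequency pieces of $B$. Given a real $\chi\in C_c^\infty(\mathbb B)$, define $B_n$ by $\hat B_n=\chi(\cdot/n)\hat B$.

**Lemma 1.** *If $n\le n'\le n^2$, then $\|B_n\|_{L^1(\mathbb B_{3/2})}\lesssim V_{n'}(B)+1$.*

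The proofs for this section are in Appendix A.

### 2.2 Stability on $\mathbb R$

The next lemma compares a 1-D barycenter with the weighted sum under an arbitrary coupling. We write $G(\nu)=\iint|t-t'|\,\mathrm d\nu\,\mathrm d\nu$.

**Lemma 2.** *Let $q_i$ be bounded nondecreasing functions on $[0,1]$. Let $U,U_1,\dots,U_K$ be uniform on $[0,1]$, with any joint law. Let $\nu$ and $\sigma$ be the laws of $\sum\lambda_iq_i(U)$ and $\sum\lambda_iq_i(U_i)$. Then, with an absolute constant,*

$$\frac1n\int_0^n|\hat\nu-\hat\sigma|^2\lesssim\min\Big\{\mathbb E\max_i|U_i-U|,\ \ n\big(G(\nu)-G(\sigma)\big)\Big\}.$$

### 2.3 Local Approximation by Measures

On a narrow cone of frequencies, $B$ is close to a probability measure. To construct it, let $\bar\mu_i$ be the product of $\mu_i$ with the uniform law on $[0,1]$, and define the rank

$$U_i^\theta(x,w)=\mu_i\{P_\theta<P_\theta(x)\}+w\,\mu_i\{P_\theta=P_\theta(x)\}.$$

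Under $\bar\mu_i$, this variable is uniform and $P_\theta(x)=Q_i(\theta,U_i^\theta)$ almost surely [14]. For a direction $\theta_0$ and an integer $r\ge1$, the function

$$a_{\theta_0}=r^{K-1}\mathbf 1\{\lceil rU_1^{\theta_0}\rceil=\dots=\lceil rU_K^{\theta_0}\rceil\}$$

is the density of a coupling of the $\bar\mu_i$ with respect to $\bar\mu=\bigotimes_i\bar\mu_i$. Let $\sigma_{\theta_0}$ be the law of $Z=\sum\lambda_ix_i$ under this coupling. For $0<\delta\le1$, set

$$p_i(\theta_0)=\mu_i\otimes\mu_i\{x\ne x',\ |\langle x-x',\theta_0\rangle|\le\delta|x-x'|\}.$$

By Fubini's theorem, the mean of $p_i$ over the sphere is $O(\delta)$.

**Proposition 1.** *If $|\theta-\theta_0|\le\delta$, then, with an absolute constant,*

$$\frac1n\int_0^n|\hat B-\hat\sigma_{\theta_0}|^2(\rho\theta)\,\mathrm d\rho\lesssim\min\Big\{\frac1r+\sum_ip_i(\theta_0),\ \ \frac nr+n\delta\sum_i\lambda_ip_i(\theta_0)\Big\}.$$

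## 3 Upper Bounds

Each cone contributes a bounded amount of variation, while the error in Proposition 1 decreases with the aperture. Balancing the two effects gives the following result, proved in Appendix B.

**Theorem 1.** *For all $K\geq 2$ inputs on $\mathbb B$, all weights and all $n\ge1$,*

$$V_n(B)\le C_{d,K}\,n^{s_K}\qquad\text{and}\qquad V_n(B)\le C_d\,n^{s_\infty}.$$

*Moreover, $B$ has order at most $t$ for every $t>s_K$.*

## 4 Lower Bounds

### 4.1 Random Point Clouds

For fixed $K$, the worst case already occurs when all inputs are samples of the same law.

**Theorem 2.** *Fix $d\geq2$, $K\ge2$, positive weights and $\varepsilon>0$. Let $N=\lceil n^{d/(d+\kappa)}\rceil$, and let the inputs be the empirical measures of $K$ independent $N$-samples of the uniform law on $\mathbb B$. With probability tending to one as $n\to\infty$,*

$$V_n(B)\ge n^{s_K-\varepsilon}.$$

*For every large $n$, the same inequality holds for some inputs on $\mathbb B$ that are point clouds convolved with $\varphi_n$.*

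The last assertion shows that the phenomenon persists for densities that are smooth at the scale of one pixel. The proof is in Appendix C.

### 4.2 Unrestricted Number of Inputs

Averaging many perturbed copies of one cloud creates streaks on simplices spanned by $d$ of its points. This raises the exponent, as shown in Appendix D.

**Theorem 3.** *For every large $n$, there are finitely many point clouds in $\mathbb B$, and weights, for which $V_n(B)\ge c_d\,n^{s_\infty}$, where $c_d>0$.*

### 4.3 Comparison of Radon and Sliced Barycenters

**Corollary 1.** *For all inputs on $\mathbb B$ and every probability measure $\mu$, in particular every sliced barycenter,*

$$|V_n(B-\mu)-V_n(B)|\le1,\qquad \int_{\mathbb B_3}(B\star\varphi_n)_-\ge\tfrac12V_n(B)-C_d.$$

For example, two uniform $N$-samples of the disk produce a negative mass of at least $N^{1-\varepsilon}$ at scale $N^{-3/2}$, with probability tending to one.

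This does not conflict with the residual measured in [2], which compares the projections of $B$ with the measures $\nu^\theta$. By (1), that residual vanishes whenever $B$ is a finite signed measure, however large its negative part is.

**Corollary 2.** *Fix $d\geq 2$, $K\ge2$ and positive weights. For a residual set of $K$-tuples of probability densities on $\mathbb B$, in the $L^1$ topology, $B$ has order at most $t$ for every $t>s_K$ and for no $t<s_K$. For these inputs $B$ is not a locally finite measure. If $d\ge3$, it is not even bounded on smooth 1-Lipschitz functions supported in $\mathbb B_3$.*

Both corollaries are proved in Appendix E.

## 5 Conclusion

We have found the sharp exponents for the variation of Radon barycenters of measures on a ball. In the plane, these barycenters always act on compactly supported Lipschitz functions, whereas from dimension three on this generically fails. For fixed $K$, we do not know whether the factor $n^{-\varepsilon}$ in Theorem 2 can be removed, nor what happens at the endpoint $t=s_K$.

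## A Proofs of Section 2

*Proof of Lemma 1.* We have $\hat\varphi\ge\cos1$ on $\mathbb B$. Hence $B_n=(B\star\varphi_{n'})\star k$, where $\hat k(\xi)=\chi(\xi/n)/\hat\varphi(\xi/n')$ and $|k(x)|\lesssim_p n^d(1+n|x|)^{-p}$ for every $p$. Since $|B\star\varphi_{n'}|\lesssim n^{2d}$, the part of $k$ outside $\mathbb B_{1/2}$ contributes $O(1)$. The remaining part contributes $O(V_{n'}(B))$. □

*Proof of Lemma 2.* By bounded approximation almost everywhere, we may take the $q_i$ continuous and strictly increasing. Put $q=\sum\lambda_iq_i$, $S=\sum\lambda_iq_i(U_i)$ and $\Delta=\sigma-\nu$. For any finite signed measure $\Delta$, Plancherel's formula gives

$$\frac1n\int_0^n|\hat\Delta|^2\lesssim n\int_{\mathbb R}\Delta\big((t,t+\tfrac1n]\big)^2\,\mathrm dt.\tag{2}$$

*First bound.* Write $S=q(V)$, with $\min U_i\le V\le\max U_i$, and let $D(u)=\mathbb P(V\le u)-u$. Then $D(0)=D(1)=0$ and $\int_0^1|D|\le\mathbb E|V-U|$.

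Let $\Phi(y)=y|y|$. Since $D(u)+u$ is nondecreasing,

$$\Phi(D(u'))-\Phi(D(u))\ge-2\int_u^{u'}|D|\qquad(u<u').$$

For smooth $D$ this is the chain rule, and the general case follows by mollification. The increments of $\Phi\circ D$ along a partition of $[0,1]$ sum to zero. Their absolute values therefore sum to at most $4\int|D|$.

The masses $\Delta((t+\frac jn,t+\frac{j+1}n])$, $j\in\mathbb Z$, are the increments of $D$ along a partition. As $(y-y')^2\le2|\Phi(y)-\Phi(y')|$, their squares sum to at most $8\int|D|$. Average over $t\in[0,1/n]$ and use (2).

*Second bound.* For every $u$,

$$\mathbb E(S-q(u))_+\le\sum\lambda_i\,\mathbb E(q_i(U_i)-q_i(u))_+=\mathbb E(q(U)-q(u))_+ .$$

This is the classical extremality of comonotone sums [5]. The means of $\nu$ and $\sigma$ agree, so $F(t)=\int|t-t'|\,\mathrm d(\nu-\sigma)(t')$ is nonnegative. Therefore

$$\frac2\pi\int_0^\infty\frac{|\hat\Delta(\rho)|^2}{\rho^2}\mathrm d\rho=-\iint|t-t'|\,\mathrm d\Delta\,\mathrm d\Delta=\int F\,\mathrm d(\sigma-\nu)\le\int F\,\mathrm d(\sigma+\nu)=G(\nu)-G(\sigma).$$

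Restricting the first integral to $\rho\le n$ gives the bound. □

*Proof of Proposition 1.* Apply Lemma 2 under the coupling $a_{\theta_0}\bar\mu$, with $q_i=Q_i(\theta,\cdot)$, $U_i=U_i^\theta$ and $U=U_1^{\theta_0}$.

The rank $U_i^\theta$ is the $\bar\mu_i$-mass of the predecessors in the lexicographic order on $(P_\theta(x),w)$. Pairs outside the set defining $p_i$ have the same order for $\theta$ and $\theta_0$. Thus $\mathbb E|U_i^\theta-U_i^{\theta_0}|\le p_i(\theta_0)$. Also $|U_i^{\theta_0}-U|\le1/r$, which proves the first bound.

For the second, take two independent copies of the coupling and let $Y_i=x_i-x_i'$. Then

$$G(\nu^\theta)-G(P_\theta\sharp\sigma_{\theta_0})=\mathbb E\Big[\sum\lambda_i|P_\theta Y_i|-\Big|\sum\lambda_iP_\theta Y_i\Big|\Big].$$

With probability $1/r$ the copies lie in the same rank block, and the bracket is at most 2.

Otherwise there is a sign $\varsigma$ with $\varsigma P_{\theta_0}Y_i\ge0$ for all $i$, and the bracket is at most $2\sum\lambda_i(\varsigma P_\theta Y_i)_-$. The $i$-th negative part is at most $2\delta$, and it vanishes outside the set defining $p_i$. The expectation is thus at most $2/r+4\delta\sum\lambda_ip_i(\theta_0)$. □

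## B Proof of Theorem 1

*One frequency annulus.* Let $\psi$ be smooth, radial and supported in $\{1/4\le|\xi|\le1\}$. Define $B^{(n)}$ by the Fourier transform $\psi(\cdot/n)\hat B$. We first prove both bounds for the $L^1$ norm of $B^{(n)}$ on an arbitrary ball of radius 2.

Take a smooth partition of unity $(\chi_c)$ of the sphere, with $O(\delta^{1-d})$ caps of radius $\delta$ and centers $\theta_c$. The caps have bounded overlap, and the derivatives of order $j$ are $O(\delta^{-j})$. Define $\hat\Psi_c(\xi)=\psi(\xi/n)\chi_c(\xi/|\xi|)$.

Each derivative of $\hat\Psi_c$ gains a factor $(n\delta)^{-1}$, and each derivative along $\theta_c$ gains $n^{-1}$. Integration by parts gives $\|\Psi_c\|_1\lesssim1$, as in [15]. For any scalars $\alpha_c$, Cauchy–Schwarz and Plancherel give

$$\Big\|\sum\alpha_c\Psi_c\Big\|_1\lesssim(n\delta)^{-d/2}\Big\|(1+n\delta|x|)^d\sum\alpha_c\Psi_c\Big\|_2\lesssim\delta^{-1/2}\Big(\sum|\alpha_c|^2\Big)^{1/2}.\tag{3}$$

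Write $B^{(n)}=A+E$, where

$$A=\sum_c\sigma_{\theta_c}\star\Psi_c=\int\sum_ca_{\theta_c}\Psi_c(\cdot-Z)\,\mathrm d\bar\mu.$$

The first expression gives $\|A\|_1\lesssim\delta^{1-d}$. Since $\int a_{\theta_c}^2\,\mathrm d\bar\mu=r^{K-1}$, the second expression and (3) give $\|A\|_1\lesssim\delta^{-d/2}r^{(K-1)/2}$.

By Plancherel's formula, $\|E\|_2^2\lesssim n^d\delta^{d-1}\sum_c e_c$, where $e_c$ is either bound of Proposition 1 at $\theta_c$. We rotate the partition so that this sum is at most its mean over all rotations.

For fixed $K$, use the first bound with $\delta=1/r$. On a ball of radius 2,

$$\|B^{(n)}\|_{L^1}\lesssim r^{(d+\kappa-1)/2}+n^{d/2}(K/r)^{1/2}.$$

The choice $r=\lceil n^{d/(d+\kappa)}\rceil$ gives $O_K(n^{s_K})$.

For arbitrary $K$, use the second bound with $r=\lceil\delta^{-2}\rceil$. We obtain $\delta^{1-d}+n^{(d+1)/2}\delta$, and the choice $\delta=n^{-(d+1)/(2d)}$ gives $O(n^{s_\infty})$.

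*Summation.* Choose $\psi$ to generate a Littlewood–Paley decomposition. The low-frequency part of $B$ is bounded, because $|\hat B|\le1$. For $f$ supported in $\mathbb B_3$, the piece $B^{(2^j)}$ only sees a frequency piece $f_j$ of $f$, and

$$|f_j(x)|\lesssim2^{-jt}\|f\|_{C^t}(1+|x|)^{-d-1}.$$

Summing over balls and over $j$ proves the statement on the order.

Finally, $V_n(B)$ is the supremum of $|\langle B,f\rangle|$ over $f=h\star\varphi_n$, with $|h|\le1$ supported in $\mathbb B_2$. For such $f$, we have $|f_j(x)|\lesssim\min(1,(n2^{-j})^d)(1+|x|)^{-d-1}$. Both exponents lie in $(0,d)$, so the same summation gives the bounds on $V_n$. □

## C Proof of Theorem 2

We prove a statement localized in frequency, which is also needed in Appendix E.

**Proposition 2.** *Let $\chi=1$ near $e_d/2$. For the random inputs of Theorem 2, we have $\|B_n\|_{L^1(\mathbb B_{3/2})}\ge n^{s_K-\varepsilon}$ with probability tending to one.*

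*Notations.* The parameters $K$, $\lambda$, $\chi$ and a small $\eta>0$ are fixed. Set

$$L=n^\eta,\quad J=\lceil\log^2n\rceil,\quad\delta=\frac1{NL},\quad\ell=\frac Nn,\quad H=\Big(\frac{n^d}N\Big)^{1/2}.$$

Then $H\approx n^{s_K}$, $\ell^d\approx N^{-\kappa}$ and $N\ell\ge1$. We take $\eta$ so small that $J^2L^2\ell\to0$. The notation $X\lessapprox Y$ means $X\lesssim L^CY$, with $C$ depending only on $d$ and $K$. All quantities below are polynomially bounded, so events of negligible probability may be discarded in expectations.

Choose $M\approx\delta^{1-d}$ directions $\theta_c$, $3\delta$-separated, in a small cap around $e_d$. Fix a Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in a small ball around $e_d/2$. Let

$$\psi_c(x)=\phi(\mathrm{diag}(n\delta,\dots,n\delta,n)\,O_cx),$$

where $O_c$ is a rotation taking $\theta_c$ to $e_d$. The spectrum of $\psi_c$ lies in $\{\chi(\cdot/n)=1\}$ and in the cone over the $\delta$-cap at $\theta_c$. These spectra are therefore disjoint. Moreover $\|\psi_c\|_1\approx Mn^{-d}$, and $\psi_c$ is negligible in $L^1\cap L^\infty$ outside the plate

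$$\Pi_c=\{|\langle x,\theta_c\rangle|\le L/n,\ |x|\le L^2\ell\}.$$

Denote the samples by $X_{i,j}$. For a tuple $k\in\{1,\dots,N\}^K$, let $Z_k=\sum\lambda_iX_{i,k_i}$, and let $R_i^c(k)$ be the rank of $X_{i,k_i}$ in its cloud along $\theta_c$. The tuple is *$c$-matched* if all these ranks agree. It is *$c$-active* if

$$R_2^c=\dots=R_K^c,\qquad|R_1^c-R_2^c|\le J,\qquad|\langle X_{i,k_i},\theta_c\rangle|\le\tfrac12\ \text{ for all }i.$$

Let $\gamma$ be the probability density on $[-\pi,\pi]$ proportional to $\sin^{2J}(v/2)$, and let $g(j)=\int e^{\mathrm ijv}\gamma(v)\,\mathrm dv$. Then $g(0)=1$, $|g|\le1$, and $g(j)=0$ for $|j|>J$. The mass of $\gamma$ on $[-\pi/2,\pi/2]$ is $O(\sqrt J\,2^{-J})$, which is negligible. Define

$$f_c=\sum_{k\ c\text{-active}}g(R_1^c-R_2^c)\,\psi_c(\cdot-Z_k),\qquad T_c=\sum_{k\ c\text{-active}}|\psi_c(\cdot-Z_k)|,$$

and put $f=\sum_cf_c$ and $T=\sum_cT_c$.

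*Overview of the proof.* We show that $|\langle B_n,f\rangle|\gtrsim M$, that $\|f\|_4\lessapprox M/H$ and that $\|B_n\|_2\lessapprox H$. Hölder's inequality then gives the result. The oscillation of $g$ produces the cancellation needed in the fourth moment.

*Preparatory results.* Let $\mathcal G$ be the event that the following hold for each cloud and each direction $\theta_c$.

1. Every interval of length $1/N$ contains at most $J$ projected points.
2. Every subinterval of $[-\frac12,\frac12]$ of length $J/N$ contains a projected point.
3. The points whose rank is within $c_0N$ of $N/2$ project into $[-\frac12,\frac12]$, where $c_0>0$ is a small constant.

The projected density is bounded above, and bounded below on $[-\frac12,\frac12]$. Binomial tail bounds and a union bound show that $\mathcal G^c$ has negligible probability.

On $\mathcal G$, fix the value of $R_1^c-R_2^c$. The projection of an active $Z_k$ then increases with the rank, and by at least $\lambda_2/N$ every $J$ steps. So an interval of length $1/N$ contains $O(J^2)$ such projections. Hence $T_c\lesssim J^2$ on $\mathcal G$. As $\|T_c\|_1\lesssim JNMn^{-d}$, orthogonality gives

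$$\|f\|_2\lesssim J^{3/2}M/H\quad\text{on }\mathcal G.\tag{4}$$

For any fixed $\theta$, property 1 also holds outside an event of negligible probability. It implies that $\nu^\theta$ gives mass $O(J/N)$ to intervals of length $1/N$. Applying (2) to $\nu^\theta$ and integrating in $\theta$,

$$\mathbb E\|B_n\|_2^2\lesssim JH^2.\tag{5}$$

We also need a bound on gaps. Let $t_1<\dots<t_N$ be the projections of one cloud. For $m>m'$ and any interval $I$,

$$\mathbb P(t_m-t_{m'}\in I)\lesssim N|I|.\tag{6}$$

Indeed, there are $N(N-1)$ choices for the two points. The probability that exactly $m'-1$ of the other $N-2$ points lie below the lower one is $1/(N-1)$. Given these positions, the upper point falls in the required interval with probability $O(|I|)$.

*Proof of the correlation bound.* Let $\sigma_c=\frac1N\sum_{k\ c\text{-matched}}\delta_{Z_k}$. This equals $\sigma_{\theta_c}$ whenever $r$ is a multiple of $N$. Let $r\to\infty$ in Proposition 1, and note that $\mathbb Ep_i(\theta_c)\lesssim\delta$ by isotropy. We get

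$$\mathbb E\sum_c\int_{\operatorname{supp}\hat\psi_c}|\hat B-\hat\sigma_c|^2\lesssim n^d\delta=H^2/L.$$

By Markov's inequality and (4), with probability tending to one,

$$\sum_c|\langle B-\sigma_c,f_c\rangle|\lesssim J^{3/2}L^{-1/4}M=o(M).$$

Next expand $\langle\sigma_c,f_c\rangle$ over a matched tuple $k'$ and an active tuple $k$. On $\mathcal G$, the terms $k=k'$ contribute at least $c_0$.

For the other terms, let $k'$ have ranks $(m',\dots,m')$ and let $k$ have ranks $(m+j,m,\dots,m)$. A term is negligible unless $|\langle Z_k-Z_{k'},\theta_c\rangle|\le L/n$. On $\mathcal G$ this forces $|m-m'|<2J$, which leaves $O(NJ^2)$ triples $(m,m',j)$.

For each triple, the inequality has probability $O(L\ell)$. To see this, apply (6) to cloud 2, conditionally on the others, if $m\ne m'$, and to cloud 1 if $m=m'$. These terms thus contribute $O(J^2L\ell)=o(1)$ in expected absolute value. Summing over $c$ and using Markov's inequality, with probability tending to one,

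$$|\langle B_n,f\rangle|\gtrsim M.\tag{7}$$

*Cancellation in the fourth moment.* Expand $\int|f|^4$ over directions $c_1,\dots,c_4$ and tuples $k^1,\dots,k^4$. Put $\beta=L/N$. We claim that a term has negligible expectation if one direction, say $\theta_{c_1}$, is farther than $\beta$ from the other three.

Condition on clouds $2,\dots,K$ and on the at most four points $X_{1,k_1^a}$. We may assume that $|\langle X_{1,k^1_1},\theta_{c_1}\rangle|\le\frac12$, since otherwise the term vanishes. Define the half-spaces

$$\mathcal H_a=\{y:\langle y-X_{1,k_1^a},\theta_{c_a}\rangle<0\}.$$

The remaining randomness enters only through $\prod_ag(b_a+S_a)$. Here the integers $b_a$ are fixed, and $S_a$ counts the remaining points of cloud 1 in $\mathcal H_a$. With $Y$ uniform on $\mathbb B$,

$$\Big|\mathbb E\prod_ag(b_a+S_a)\Big|\le\int\Big|\mathbb E\,e^{\mathrm i\sum_av_a\mathbf 1_{\mathcal H_a}(Y)}\Big|^{N-4}\prod_a\gamma(v_a)\,\mathrm dv.\tag{8}$$

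The hyperplane $\partial\mathcal H_1$ contains a disk of radius $1/2$ inside $\mathbb B_{3/4}$. On this disk, the signed distance to each other $\partial\mathcal H_a$ is affine with slope $\gtrsim\beta$. So, for a small constant $c'$, at least half of the disk is farther than $2c'\beta$ from all three.

Thicken this part by $c'\beta$ into $\mathcal H_1$. We obtain a set of volume $\gtrsim\beta$ whose translate by $c'\beta\theta_{c_1}$ lies in $\mathbb B\setminus\mathcal H_1$. The translation preserves membership in the other three half-spaces. Pairing each point with its translate bounds the inner modulus in (8) by

$$1-c''\beta\,(1-|\cos(v_1/2)|).$$

For $|v_1|\ge\pi/2$, its $(N-4)$-th power is at most $e^{-c'''L}$. The other values of $v_1$ have negligible mass. This proves the claim.

If no direction is isolated, the four directions split into two pairs, each within distance $3\beta$. The sum of all these terms is at most

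$$3\int\Big(\sum_{|\theta_c-\theta_{c'}|\le3\beta}T_cT_{c'}\Big)^2.$$

Each direction has $O(L^{2d-2})$ such neighbors, and $T_{c'}\lesssim J^2$ on $\mathcal G$. Therefore

$$\mathbb E\|f\|_4^4\lessapprox1+\mathbb E\int T^2.\tag{9}$$

*Counting overlaps.* Fix $c,c'$ and put $\alpha=\max(|\theta_c-\theta_{c'}|,1/N)$. The plates $Z_k+\Pi_c$ and $Z_{k'}+\Pi_{c'}$ meet in volume $\lessapprox\ell^d/(N^2\alpha)$. They are disjoint unless $|Z_k-Z_{k'}|\le2L^2\ell$. Let $\mathcal N$ count the pairs satisfying this inequality, with $k$ being $c$-active and $k'$ being $c'$-active. We claim that

$$\mathbb E\,\mathcal N\lessapprox N^{2-K}\alpha^{1-K}+N^2\ell^d.\tag{10}$$

*Pairs with $k=k'$.* Condition on all points except $X_{i,k_i}$ for $i\ge2$. This fixes $R_1^c(k)$ and $R_1^{c'}(k)$.

Activity confines the projection of $X_{i,k_i}$ on $\theta_c$ to a subinterval of $[-\frac12,\frac12]$. This interval is determined by the conditioning and has at most $2J$ other projections in its interior. On $\mathcal G$ its length must be $O(J^2/N)$. The same holds for $\theta_{c'}$.

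Each of the $K-1$ free points must thus lie in the intersection of two thin slabs, which has probability $\lessapprox1/(N^2\alpha)$. Summing over the $N^K$ tuples gives the first term of (10).

*Pairs with $k\ne k'$.* Choose $i$ with $k_i\ne k'_i$, and let $Y$ be the component of $X_{i,k'_i}$ orthogonal to $\theta_{c'}$. Let $\mathcal A_{k,k'}$ be the event that

- $k'$ is $c'$-active;
- $|\langle Z_k-Z_{k'},\theta_{c'}\rangle|\le2L^2\ell$;
- after deleting $X_{i,k'_i}$, the ranks of $k$ along $\theta_c$ differ from one another by at most $J+1$.

This event holds whenever the pair is counted, and it is determined by the data other than $Y$. Given these data, on $\mathcal A_{k,k'}$, the vector $Y$ is uniform in a $(d-1)$-ball of radius at least $\sqrt3/2$. The pair is therefore counted with probability $\lessapprox\ell^{d-1}\,\mathbb P(\mathcal A_{k,k'})$.

On $\mathcal A_{k,k'}$ the true ranks of $k$ differ by at most $J+2$, and there are $\lessapprox N$ such tuples. On $\mathcal G$, each has $\lessapprox1+N\ell\lesssim N\ell$ partners $k'$ satisfying the first two conditions. Hence $\sum\mathbb P(\mathcal A_{k,k'})\lessapprox N^2\ell$, and (10) follows.

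For $p\geq1$, separation of the directions gives $\sum_{c,c'}\alpha^{-p}\lessapprox N^{2d-2}\max(1,N^{p-d+1})$. Using this with $p=K$ and $p=1$,

$$\mathbb E\int T^2\lessapprox N^{2d-2}\big(\ell^dN^{-\kappa}+\ell^{2d}\big)\approx N^{2(d-1-\kappa)}\lesssim(M/H)^4.\tag{11}$$

*End of the proof of Proposition 2.* By (5), (9) and (11), with probability tending to one, $\|B_n\|_2\lessapprox H$ and $\|f\|_4\lessapprox M/H$. The function $f$ is negligible in $L^2$ outside $\mathbb B_{3/2}$. So (7) and Hölder's inequality give

$$M\lesssim\|B_n\|_{L^1(\mathbb B_{3/2})}^{1/2}\,\|B_n\|_2^{1/2}\,\|f\|_4.$$

Thus $\|B_n\|_{L^1(\mathbb B_{3/2})}\gtrsim HL^{-C}$. It remains to take $\eta$ small in terms of $\varepsilon$. □

*Proof of Theorem 2.* The first assertion follows from Proposition 2 and Lemma 1, as $\varepsilon$ is arbitrary.

For the second, take $\varepsilon<1/4$ and $n'=n^{1+4\varepsilon}$. Contract the clouds by the factor $1-1/n'$ and convolve them with $\varphi_{n'}$. Call $\tilde B$ the new barycenter. Quantiles in unit directions move by at most $2/n'$.

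Let $\Delta$ be the difference of the two 1-D barycenters in a fixed direction. Then

$$\int|\Delta((t,t+\tfrac1n])|\,\mathrm dt\le4/n'.$$

The integrand is $O(J/N)$ outside an event of negligible probability. By (2),

$$\mathbb E\|B_n-\tilde B_n\|_2^2\lesssim JH^2n^{-4\varepsilon}.$$

So $\|\tilde B_n\|_{L^1(\mathbb B_{3/2})}\ge\frac12n^{s_K-\varepsilon}$ with probability tending to one. Lemma 1 gives $V_{n'}(\tilde B)\gtrsim n^{s_K-\varepsilon}$. Renaming $n'$ and $\varepsilon$ finishes the proof. □

## D Proof of Theorem 3

*Construction.* Write $x=(a,b)\in\mathbb R^{d-1}\times\mathbb R$. Let $N=\lfloor\eta n^{1/d}\rfloor$, where $\eta$ is a small constant chosen last. Implicit constants do not depend on $\eta$.

For points $x_k=(a_k,b_k)\in\mathbb B_{1/10}$, $1\le k\le N$, put $l_k(y)=\langle a_k,y\rangle+b_k$. Call a set $S$ of $d$ indices *good* if

1. the simplex with vertices $(a_k)_{k\in S}$ has volume at least a small constant $c_0$;
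2. the solution of $l_k(y_S)=t_S$, $k\in S$, satisfies $|y_S|\le1/10$;
3. $|l_k(y_S)-t_S|\ge4/N$ for all $k\notin S$.

For independent uniform points, conditions 1 and 2 hold with probability bounded below. Condition 3 then holds with conditional probability at least $(1-C/N)^N$. We can therefore fix points with $\gtrsim N^d$ good sets.

Let $\zeta_k$ be independent, with a fixed smooth density $p$ supported in $[-1,1]$. Give weight $1/2$ to the cloud $(ke_d/N)_k$. Distribute the other half among the clouds $(x_k+\zeta_ke_d/N)_k$ according to the law of $\zeta$.

Rounding $\zeta$ to a fine grid leaves finitely many inputs and changes $V_n$ arbitrarily little. So it suffices to treat this continuous family, for which (1) and Lemma 1 apply unchanged. For $\rho>0$,

$$\hat B(\rho y,\rho)=\frac1N\sum_{m=1}^Ne^{-\mathrm i\rho q_m(y)},\qquad q_m(y)=\frac m{2N}+\frac12\,\mathbb E\big(l_k(y)+\zeta_k/N\big)_{(m)},$$

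where $(m)$ denotes the $m$-th smallest value. The $q_m$ are 1-Lipschitz and satisfy $q_{m+1}-q_m\ge1/(2N)$. For $|y|\le1$ and large $N$, also $|q_m(y)|\le0.6$.

Choose $\chi$ supported in $\{\rho(y,1):\rho>0,\ |y|\le1\}$ and equal to 1 where $\frac14\le\rho\le\frac12$ and $|y|\le\frac15$. The separation of the $q_m$ and (2) give

$$\|B_n\|_2^2\lesssim n^d/N.\tag{12}$$

*The streaks.* Let $S$ be good, and let $y=y_S+z/N$ with $|z|\le1$. By condition 3, the indices of $S$ occupy the same $d$ consecutive ranks for all $z$ and $\zeta$. Let $m_S$ be the highest of these ranks, and put $\tau_S=q_{m_S}(y_S)$. Then

$$q_{m_S}(y_S+z/N)=\tau_S+\frac{h_S(z)}N,\qquad h_S(z)=\frac12\,\mathbb E\Big[\max_{k\in S}(\langle a_k,z\rangle+\zeta_k)-\max_{k\in S}\zeta_k\Big].$$

The functions $h_S$ are smooth with uniform bounds, and $|\nabla h_S|\le1/20$.

Consider the Hessian of $v\mapsto\mathbb E\max_{k\in S}(v_k+\zeta_k)$ at $0$. Its rows sum to zero, and its off-diagonal entries equal $-\int p^2F^{d-2}<0$, where $F$ is the distribution function of $p$. So $\nabla^2h_S(0)$ is a fixed positive multiple of $\sum_{k,l\in S}(a_k-a_l)(a_k-a_l)^T$. By condition 1, the $h_S$ are uniformly convex on a fixed ball $|z|\le2c_1\le1$.

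If $m_S=m_{S'}$ and $|y_S-y_{S'}|\le1/N$, then $S$ and $S'$ occupy the same ranks at $y_{S'}$, so $S=S'$. Together with the separation and Lipschitz bounds on the $q_m$, this shows that a ball of radius $\Lambda/N$ contains $O_\Lambda(1)$ of the points $u_S=(y_S,\tau_S)\in\mathbb R^d$. Fix a large constant $\Lambda$. We keep $\gtrsim N^d$ good sets for which these points are $\Lambda/N$-separated.

*Test functions.* Take smooth probability densities $w$ on $[\frac14,\frac12]$ and $\beta$ on $\{|z|\le c_1\}$. With $A=(n/N)^{(d-1)/2}$ and $y=y_S+z/N$, define

$$f_S(a,b)=A\iint w(\rho)\beta(z)\,e^{\mathrm in\rho(\langle a,y\rangle+b-q_{m_S}(y))}\,\mathrm dz\,\mathrm d\rho,\qquad f=\sum_Sf_S.$$

Then

$$\langle B_n,f_S\rangle=\frac AN\sum_m\int\beta(z)\,\hat w\big(n(q_m-q_{m_S})(y)\big)\,\mathrm dz=\frac AN\big(1+O(N^2/n^2)\big).$$

Summing over $S$,

$$|\langle B_n,f\rangle|\gtrsim(nN)^{(d-1)/2}.\tag{13}$$

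The function $f$ is negligible in $L^2$ outside $\mathbb B_{3/2}$. Indeed, where $|b|\ge1+|a|/2$ we integrate by parts in $\rho$. Elsewhere outside this ball $|a|\ge1/2$, and we integrate by parts in $z$.

Let $h_S^*(a)=\max_{|z|\le2c_1}(\langle a,z\rangle-h_S(z))$. We use stationary phase for a uniformly convex phase [16, Section 1.1]. For $|a|\le2$ and $t\ge1$,

$$\int\beta(z)e^{\mathrm it(\langle a,z\rangle-h_S(z))}\mathrm dz=e^{\mathrm ith_S^*(a)}\omega_S(a,t),\qquad|\partial_t^j\omega_S|\lesssim_j t^{-(d-1)/2-j}.$$

When there is no critical point near the support of $\beta$, this follows from rapid decay. Two integrations by parts in $\rho$ now give $|f_S|\le C_1W_S$ on $\mathbb B_{3/2}$, where

$$W_S(a,b)=(1+n|b-\Gamma_S(a)|)^{-2},\qquad\Gamma_S(a)=\tau_S-\langle a,y_S\rangle-h_S^*(a)/N.$$

*Counting overlaps.* Let $S\ne S'$ and $D=|u_S-u_{S'}|\ge\Lambda/N$. The terms $h^*_S/N$ and $h^*_{S'}/N$ have size and Lipschitz constant $O(1/N)$ on $|a|\le2$.

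If $|y_S-y_{S'}|\ge D/10$, then $\Gamma_S-\Gamma_{S'}$ is monotone with slope $\gtrsim D$ along $y_S-y_{S'}$. Otherwise $|\Gamma_S-\Gamma_{S'}|\ge D/2$ on $|a|\le2$. In both cases,

$$\int_{\mathbb B_{3/2}}W_SW_{S'}\lesssim\frac1n\int_{|a|\le2}\frac{\mathrm da}{(1+n|\Gamma_S-\Gamma_{S'}|)^2}\lesssim\frac1{n^2D}.$$

The $u_S$ are $1/N$-separated in a bounded subset of $\mathbb R^d$, and $d\ge2$. The sum over all $S\neq S'$ is therefore $O(N^{2d}/n^2)$.

Since $0\le W_S\le1$, we have $(\sum W_S-1)_+^2\le\sum_{S\ne S'}W_SW_{S'}$. Thus, on $\mathbb B_{3/2}$, the function $f$ is the sum of a function bounded by $C_1$ and a function of $L^2$ norm $O(N^d/n)$. By (12) and (13),

$$(nN)^{(d-1)/2}\lesssim\|B_n\|_{L^1(\mathbb B_{3/2})}+(nN)^{(d-1)/2}\big(N^d/n\big)^{1/2}+1.$$

We have $N^d/n\le\eta^d$, so the middle term is absorbed when $\eta$ is small. Finally $(nN)^{(d-1)/2}\approx_\eta n^{s_\infty}$, and Lemma 1 concludes the proof. □

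## E Proofs of Section 4.3

*Proof of Corollary 1.* The first bound follows from $V_n(\mu)\le1$. For the second, take a smooth $h$ with $\mathbf 1_{\mathbb B_2}\le h\le\mathbf 1_{\mathbb B_3}$. Since $|\hat B|\le1$, we have $|\int h\,(B\star\varphi_n)|\le\|\hat h\|_1$. Now integrate the identity $2y_-=|y|-y$, with $y=B\star\varphi_n$, against $h$. □

*Proof of Corollary 2.* The $K$-tuples of probability densities on $\mathbb B$ form a complete metric space. For $0\le t<s_K$ and $A>0$, the set

$$\mathcal F_{t,A}=\{V_n(B)\le An^t\text{ for all }n\ge1\}$$

is closed. We show that it has empty interior.

Suppose that it contains a neighborhood of $(\mu_i)$. By density, we may assume that the $\mu_i$ are supported in $\mathbb B_{1-4\tau}$ for some $\tau>0$. Let $\gamma_i$ be the images of the clouds of Proposition 2 under $x\mapsto(1-\tau)e_d+\tau x$. For a small fixed $\eta>0$, put $\mu_i'=(1-\eta)\mu_i+\eta\gamma_i$.

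Each $\gamma_i$ is a weak limit of densities on $\mathbb B$. By continuity of $V_n$, the barycenter $B'$ of the $\mu_i'$ satisfies $V_n(B')\le An^t$ for all $n$.

For $|\theta-e_d|\le\tau/2$, the projection of $\gamma_i$ lies above that of $\mu_i$. On the corresponding cone, (1) gives

$$\hat B'=(1-\eta)\hat B+\eta\hat B^\gamma,$$

where $B^\gamma$ is the barycenter of the $\gamma_i$. Take $\chi$ supported in this cone. The function $B^\gamma_{n/\tau}$ is the affine push-forward of the function in Proposition 2, and the affine map sends $\mathbb B_{3/2}$ into itself. Lemma 1, applied to $B$ and $B'$, yields

$$\eta\,n^{s_K-\varepsilon}\lesssim A(n/\tau)^t+1$$

for all large $n$. This is impossible if $\varepsilon<s_K-t$.

By Baire's theorem, a residual set avoids all $\mathcal F_{t,A}$ with rational $t<s_K$ and integer $A$. On this set, $B$ does not have order at most $t$ for any $t<s_K$. Theorem 1 covers $t>s_K$. The last two assertions follow because $s_K>0$, and $s_K\ge6/5$ when $d\ge3$. □
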